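# Neural Net Evolution Learns with Few Genes via Genetic Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

In neural net evolution (NNE), the $m$ weights of a network are sparse random linear functions of $n$ binary genes, and allele frequencies change by weak selection. Gorantla et al. (2019) gave a bound of $O(m\log(1/\epsilon)/\epsilon^2)$ genes for the *existence* of a genotype that is $\epsilon$-aligned with a linear target. We prove that, at any constant density of the gene-to-weight matrix, $O(m\log(1/\epsilon)/\sqrt\epsilon)$ genes suffice, and that evolution *finds* the genotype. With selection strength $s$, a population of $N=O(m/(s\epsilon))$ individuals reaches loss $\epsilon$ within $O(N\log(1/\epsilon))$ generations and stays there forever, with high probability. For the matrices of the original theorem, the exponent of $\epsilon$ is optimal even for existence. The result extends to smooth losses satisfying a local Polyak–Łojasiewicz inequality, including wide networks with a hidden layer.

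## 1 Introduction

Writing about algorithms that evolve allele frequencies, Doerr & Dufay (2022) report that *"the general understanding is that genetic drift is dangerous."* Drift, the sampling noise of a finite population, can eliminate an allele before selection has assessed it. This paper gives a learning problem in which drift is useful: selection holds the average individual near the optimum, while drift removes the variation around that average.

The setting is the NNE model of Gorantla et al. (2019). A genotype $x\in\{0,1\}^n$ encodes the weights $Wx$, where $W$ is a random $m\times n$ matrix with a fraction $\beta$ of nonzero entries. Their Theorem 1 says that the loss of an infinite population does not increase. Their Theorem 2 states that, with $O(m\log(1/\epsilon)/\epsilon^2)$ genes, every linear target $a$ has cosine at least $1-\epsilon$ with some $Wx$. Neither statement shows that the population approaches such a genotype, or bounds the number of generations or individuals.

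To our knowledge this gap has remained open. Subset sum methods give existence with polylogarithmic dependence on $1/\epsilon$ for continuous entries (Becchetti et al., 2022; Borst et al., 2023). In particular, Becchetti et al. show that Gaussian NNE is universal with $O(m^3\log\frac1\epsilon\log\frac m\epsilon)$ genes. These arguments give no efficient way to find the genotype. Mehta et al. (2015) prove convergence of two-gene selection dynamics to a single genotype, with no guarantee on its quality. In general potential games, dynamics of this type can take exponential time (Anagnostides et al., 2026). The closest finite-population result is that of Livnat et al. (2014), who also exploit drift. It concerns two-valued fitness, and its bounds are polynomial in the inverse of the initial frequency of good genotypes, a frequency that is typically exponentially small here.

How well, then, does NNE learn? At constant density, we show that a population of suitable size reaches squared error
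$$O\!\left(\frac{m^2}{n^2}\log^2\frac nm\right).$$
Up to the logarithm, this is what an algorithm that knows $W$ and $a$ obtains by rounding a basic solution of a linear program, in the style of Beck & Fiala (1981). It is also the scale beyond which the related symmetric perceptron problem is hard under lattice assumptions (Vafa & Vaikuntanathan, 2025). That result uses a different norm and entry distribution, so we cite it only as evidence.

Our intuition comes from quantitative genetics. Drift multiplies the expected genetic variance by $1-1/N$ per generation (Wright, 1931). The mean phenotype follows the fitness gradient, preconditioned by the genetic covariance, and drift costs order $1/N$ in fitness per trait (Lande, 1976; 1979). When many genes share a trait, each is nearly neutral (Robertson, 1960; Kimura, 1981). Rigorous limits for many genes appear in Barton et al. (2017) and Courau et al. (2025). Rounding by a random walk that sticks to the faces of the cube is familiar from Lovett & Meka (2015).

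The new step is a non-asymptotic proof that the covariance stays well conditioned in *all* $m$ directions, with $n$ only linear in $m$, until almost all of it has disappeared. The proof is a bootstrap. Good conditioning makes the gradient small, and a small gradient leaves selection too weak to spoil the conditioning.

**Our Contributions.** Section 2 proves a convergence theorem for general smooth losses (Theorem 1). Section 2.1 derives the bound for linear targets (Theorem 2). Section 2.2 shows that its exponents of $\epsilon$ and $\beta$ are optimal (Theorem 3). Section 2.3 treats a hidden layer (Theorem 4).

## 2 Analysis of NNE with drift

The entries of $W\in\mathbb R^{m\times n}$ are i.i.d. and symmetric, with variance $1$ and $W_{ji}^2\le K$. The entries in Theorem 2 of Gorantla et al. are $\pm\beta^{-1/2}$ with probability $\beta$ and $0$ otherwise, so $K=1/\beta$. Their sparse uniform entries have $K=3/\beta$ after normalization. We write $w_i$ for the columns of $W$.

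Genotype $x$ has weights $Ax$, where $A=\frac{\rho}{4n}W$ has columns $A_i$ and $\rho>0$ is a scale. The scale does not affect cosines. It is needed for the loss to be small, since with unscaled three-valued entries no $Wx$ is close to $e_1/2$.

Let $F(\theta)$ be the expected loss of the network with weights $\theta$. For allele frequencies $p\in[0,1]^n$, let $x\sim p$ have independent coordinates with mean $p$, and put $\mathcal L(p)=\mathsf E_{x\sim p}F(Ax)$.

In generation $t$, individuals $x\sim p^t$ are born independently, and each survives with probability $1-sF(Ax)$. The vector $p^{t+1}$ is the average genotype of the first $N$ survivors. Testing each individual on one fresh example gives the same process, provided $s$ times the loss on an example never exceeds $1$. Given $p^t=p$, the mean of $p^{t+1}$ is the vector $q$ with
$$q_i=p_i\,\frac{1-s\,\mathsf E_{x\sim p}[F(Ax)\mid x_i=1]}{1-s\mathcal L(p)}.\tag{1}$$
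This is exactly the update rule (3) of Gorantla et al. We allow $N=\infty$, meaning $p^{t+1}=q$ and $1/N=0$. For finite $N$ ours is a Wright–Fisher version of their rule. It differs from their experimental procedure, which uses the sample only to estimate conditional losses.

The initial vector $p^0$ is fixed independently of $W$ and satisfies $\sum_ip^0_i(1-p^0_i)\ge n/8$. For example, all frequencies may be $1/2$.

Throughout, $c>0$ is a sufficiently small absolute constant and logarithms are natural. Fix $0<\mu\le H$ and put $\kappa=H/\mu$. We call $F$ *admissible* if, on the ball $\|\theta\|\le\rho$:

- **(A1)** $F\ge0$, $\|\nabla^2F\|\le H$, and $\nabla^2F$ is $(H/\rho)$-Lipschitz in operator norm;
- **(A2)** $\|\nabla F\|^2\ge\mu F$;
- **(A3)** $F(0)\le c\mu\rho^2/K$.

Convexity is not required. Fix $\delta\in(0,1)$, a positive integer $N_0$, and a population size $N_0\le N\le\infty$. Define
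$$\bar m=m+\log\frac1\delta,\qquad R=\frac n{\kappa K\bar m},\qquad G=\frac{N_0s\mu\rho^2}n,\qquad \eta=\frac{H\rho^2\bar m}n,\qquad\sigma^2=\frac{K\rho^2m}{n^2}.$$
We assume
$$0<s\le\frac c{KH\rho^2},\qquad R\ge3,\qquad \frac{\log R}c\le G\le\frac{cR}{\log^2R}.\tag{2}$$
It follows directly that
$$R\ge c^{-2},\qquad N_0\ge\frac{Gn}c,\qquad N_0sH\sigma^2\le c,\qquad \eta=\frac{\mu\rho^2}{KR}=\frac{G\kappa\bar m}{N_0s}.\tag{3}$$

We first isolate what we need from $W$. Fix a $(1/R)$-net $\mathcal V$ of the unit sphere in $\mathbb R^m$ with $|\mathcal V|\le(3R)^m$. For $v\in\mathcal V$ let $\phi_v(i)=\min\{(w_i\cdot v)^2,2K\}$. Write
$$\lambda_i=p_i(1-p_i),\qquad \Lambda_z(p)=\sum_iz_i\lambda_i,\qquad\|z\|_p^2=\sum_i\lambda_iz_i^2.$$

**Lemma 1** *With probability at least $1-\delta$, we have $\|W\|\le4\sqrt n$, $\|Wp^0\|^2\le cR\bar mn$, and $\Lambda_{\phi_v}(p^0)\ge n/32$ for all $v\in\mathcal V$.*

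*Proof.* Fix $v\in\mathcal V$ and let $Z=w_i\cdot v$. Expand $\mathsf EZ^{2j}$, use $\mathsf EW_{11}^{2k}\le K^{k-1}$ for $k\ge1$, and compare with a Rademacher sum. This gives $\mathsf EZ^{2j}\le K^{j-1}(2j-1)!!$. Hence $\mathsf Ee^{Z^2/(4K)}\le1+(\sqrt2-1)/K$, and
$$\Pr[\|W^Tv\|^2>4n]\le e^{-n/(2K)}.$$

The sum $v\cdot Wp^0$ has variance at most $n$, and its independent terms are bounded by $\sqrt K$. Put $y=\frac12\sqrt{cR\bar mn}$. Since $\sqrt Ky\le n$, Bernstein's inequality gives
$$\Pr[v\cdot Wp^0>y]\le e^{-y^2/(4n)}=e^{-cR\bar m/16}.$$

Finally, $\mathsf E\phi_v(i)\ge\mathsf EZ^2-\mathsf EZ^4/(8K)\ge5/8$. So $\Lambda_{\phi_v}(p^0)$ has mean at least $n/16$ and independent terms in $[0,K/2]$. By the Chernoff bound, it is below $n/32$ with probability at most $e^{-n/(64K)}$.

Since $n/K\ge R\bar m$ and $cR\ge c^{-1}\log R$, the union of these events over $\mathcal V$ has probability at most $3(3R)^me^{-cR\bar m/16}\le\delta$. Passing from the net to the sphere costs at most a factor $2$ in each of the two norms. $\square$

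From now on $W$ is a fixed matrix satisfying Lemma 1, and $F$ is any admissible loss. Then $\|A\|\le\rho/\sqrt n$ and $\|A_i\|\le\sigma$, so $A[0,1]^n$ lies in the ball of radius $\rho$.

On that ball, $F(\theta)\le F(\theta)+F(-\theta)\le2F(0)+H\|\theta\|^2$. Nonnegativity of $F$ at distance $\rho$ in direction $-\nabla F(0)$ gives $\rho\|\nabla F(0)\|\le F(0)+H\rho^2/2$. Consequently
$$sF\le\tfrac12\ \text{ and }\ \|\nabla F\|\le2H\rho\ \text{ on the ball},\qquad F(Ap^0)\le3cR\eta.\tag{4}$$

At a state $p$, define
$$f=F(Ap),\qquad V=\sum_i\lambda_i\|A_i\|^2,\qquad g=\nabla\mathcal L(p),\qquad h=A^T\nabla F(Ap),\qquad D=\|g\|_p^2+\|h\|_p^2.$$
Thus $f$ is the loss of the mean network and $V$ is the total variance of the weights. The next lemma shows that selection nearly follows the gradient of $f$. Its first identity is from Gorantla et al.

**Lemma 2** *With $\tilde s=s/(1-s\mathcal L(p))\in[s,2s]$,*
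$$q_i-p_i=-\tilde s\lambda_ig_i,\qquad\mathcal L(p)\le f+\tfrac12HV,\qquad\|g-h\|_p\le H\sigma\sqrt V.$$

*Proof.* Let $x^{i\to u}$ be $x$ with coordinate $i$ set to $u$. As $\mathcal L$ is multilinear,
$$g_i=\mathsf E\big[F(Ax^{i\to1})-F(Ax^{i\to0})\big]=\mathsf E\int_0^1A_i\cdot\nabla F(Ax^{i\to u})\,du.$$
The first claim now follows from (1). The second is Taylor's inequality, since $\mathsf E\|A(x-p)\|^2=V$.

For the third, the integral formula gives $|g_i-A_i\cdot\mathsf E\nabla F(Ax)|\le H\|A_i\|^2/2$. These errors have $\|\cdot\|_p$-norm at most $H\sigma\sqrt V/2$. By (A1), the vector $e=\mathsf E\nabla F(Ax)-\nabla F(Ap)$ has norm at most $HV/(2\rho)$. Using $V\le n\sigma^2$, we get $\|A^Te\|_p\le HV/(2\sqrt n)\le H\sigma\sqrt V/2$. $\square$

We now add sampling. Let $p'$ be the state after $p$, and put $\xi=p'-q$ and $\vartheta=1-1/N$. We use two moment bounds for $\xi$, stated as Lemma 6 in the appendix.

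**Lemma 3** *(a) For $z\in[0,\infty)^n$,*
$$|\Lambda_z(q)-\Lambda_z(p)|\le2s\sqrt{\|z\|_\infty\Lambda_z(p)D}.$$
*(b) For $z\in[0,1]^n$,*
$$\mathsf E\exp\big(\pm(\Lambda_z(p')-\vartheta\Lambda_z(q))\big)\le\exp\big(5\|z\|_\infty\Lambda_z(p)/N\big).$$
*(c) For $0\le u\le N_0s/32$,*
$$\mathsf E\exp\big(u(f(p')-f(p)+sD/8)\big)\le\exp(3uHV/N_0).$$

*Proof.* (a) The left side is at most $\sum_iz_i|q_i-p_i|\le2s\sum_iz_i\lambda_i|g_i|$. Apply Cauchy–Schwarz.

(b) This is trivial for $N=\infty$. Otherwise $\mathsf E\xi_i^2=q_i(1-q_i)/N$, so
$$\Lambda_z(p')-\vartheta\Lambda_z(q)=\sum_iz_i(1-2q_i)\xi_i-\sum_iz_i(\xi_i^2-\mathsf E\xi_i^2).$$
Separate the two sums by Cauchy–Schwarz. Apply Lemma 6(a) to the vector $\pm(2z_i(1-2q_i))_i$, and Lemma 6(b) to $B=\operatorname{diag}(\sqrt{2z_i})$. Their hypotheses hold because $N\ge n/c$. The resulting exponent is at most $(4+512n/N)\|z\|_\infty\Lambda_z(p)/N$.

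(c) By smoothness,
$$f(p')-f(p)\le\big[h\cdot(q-p)+H\|A(q-p)\|^2\big]+h\cdot\xi+H\|A\xi\|^2.$$
Lemma 2 gives $h\cdot(q-p)=-\frac{\tilde s}2(D-\|g-h\|_p^2)$ and $H\|A(q-p)\|^2\le H\rho^2\tilde s^2\|g\|_p^2\le\tilde sD/4$. So the bracket is at most
$$-sD/4+sH^2\sigma^2V\le-sD/4+cHV/N_0.$$
This finishes the case $N=\infty$. For finite $N$, apply Lemma 6 with $z=2uh$ and $B=\sqrt{2uH}A$. This is allowed, since (2) and (4) give $\|z\|_1\le4uH\rho^2\le N$ and $n\|B\|^2\le cN/16$. By Cauchy–Schwarz,
$$\log\mathsf Ee^{u(h\cdot\xi+H\|A\xi\|^2)}\le\frac{4u^2D}N+(2+16c)\frac{uHV}N\le\frac{usD}8+(2+16c)\frac{uHV}{N_0}.$$
Adding the two estimates proves (c). $\square$

To follow the process over time, put $\Gamma=2^{-19}G$ and $\gamma=\Gamma/N_0$. For small $c$ we have $\Gamma\ge\max\{4,\log R\}$ and $\gamma\le1/8$. Let $T$ be the largest integer with $(1-1/N_0)^T\ge1/\Gamma$. Then
$$N_0\le T\le N_0\log\Gamma,\qquad\vartheta^{-T}\le\Gamma,\qquad\sum_{t<T}\vartheta^{-t-1}\le\Gamma N_0.\tag{5}$$

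Let $\Phi\subset[0,2K]^n$ consist of the vectors $\phi_v$ and the vector $\phi_*(i)=\|w_i\|^2/m$. Define
$$X_t(\phi)=\vartheta^{-t}\Lambda_\phi(p^t),\qquad\tau=\min\{t:\ |X_t(\phi)-X_0(\phi)|>n/64\text{ for some }\phi\in\Phi\}.$$
Without selection, each $X_t(\phi)$ would be a martingale. Write $f_t,V_t,D_t,q^t$ for the quantities associated with $p^t$.

We claim that for $t\le T$ with $t<\tau$, every $\phi\in\Phi$ and every unit vector $u$,
$$X_t(\phi)\le5n,\qquad HV_t\le\eta\vartheta^t,\qquad\|W^Tu\|_{p^t}^2\ge\frac{n\vartheta^t}{256},\qquad sD_t\ge128\gamma\vartheta^tf_t.\tag{6}$$
The first bound holds because $X_0(\phi)\le\|W\|^2/4\le4n$. The second is the first applied to $\phi_*$. For the third, take $v\in\mathcal V$ within $1/R$ of $u$. Since $X_t(\phi_v)\ge n/64$ and $\vartheta^t\ge1/R$,
$$\|W^Tu\|_{p^t}\ge\frac{\sqrt{n\vartheta^t}}8-\frac{2\sqrt n}R\ge\frac{\sqrt{n\vartheta^t}}{16}.$$
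Together with (A2), this gives $D_t\ge\|h\|_{p^t}^2\ge2^{-12}\mu\rho^2\vartheta^tf_t/n$, which is the fourth bound.

The next lemma is the first half of the bootstrap: before $\tau$, the loss and its gradient are controlled. Put
$$\tilde f_t=\vartheta^{-t}f_t,\qquad\tilde D_t=\vartheta^{-t}sD_t,\qquad r_t=1-4\gamma\vartheta^t.$$
Note that $0<r_t\le1-4/N_0$ for $t<T$, and $r_t\le1-\gamma$ for $t<N_0$.

**Lemma 4** *Let $\omega_0,\dots,\omega_T\in(0,\Omega]$ be deterministic, with $r_t\omega_{t+1}\le\omega_t$ for $t<T$. With probability at least $1-e^{-4\bar m}$, for all $t\le\min\{\tau,T\}$,*
$$\omega_t\tilde f_t+\frac1{16}\sum_{k<t}\omega_{k+1}\tilde D_k\le\omega_0f_0+\frac{6\eta}{N_0}\sum_{k<t}\omega_{k+1}+\Omega\eta.$$

*Proof.* Let $\zeta_k=\vartheta^{-k-1}(f_{k+1}-f_k+sD_k/8-3HV_k/N_0)$ and $y=4\bar m/(\Omega\eta)$. For $k<T$, (3) and (5) give
$$y\omega_{k+1}\vartheta^{-k-1}\le4\bar m\Gamma/\eta\le N_0s/32.$$
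By Lemma 3(c), $\exp(y\sum_{k<t}\omega_{k+1}\zeta_k)$ is a supermartingale for $t\le T$. By the maximal inequality, with probability at least $1-e^{-4\bar m}$ we have $\sum_{k<t}\omega_{k+1}\zeta_k\le\Omega\eta$ for all $t\le T$.

For $k<\min\{\tau,T\}$, the definition of $\zeta_k$ and (6) give
$$f_{k+1}+\frac{sD_k}{16}\le(1-8\gamma\vartheta^k)f_k+\frac{3\eta\vartheta^k}{N_0}+\vartheta^{k+1}\zeta_k.$$
Divide by $\vartheta^{k+1}$, and use $\vartheta^{-1}\le1+2/N_0$ and $\gamma\vartheta^k\ge1/N_0$. We obtain
$$\tilde f_{k+1}+\frac{\tilde D_k}{16}\le r_k\tilde f_k+\frac{6\eta}{N_0}+\zeta_k.$$
Multiply by $\omega_{k+1}$ and sum over $k<t$. $\square$

The second half shows that such gradients cannot distort the covariance.

**Lemma 5** $\Pr[\tau\le T]\le2e^{-4\bar m}$.

*Proof.* Let $t^*=\min\{\tau,T\}$. Split $X_{t^*}(\phi)-X_0(\phi)=M(\phi)+S(\phi)$ into a sampling part and a selection part:
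$$M(\phi)=\sum_{k<t^*}\vartheta^{-k-1}\big(\Lambda_\phi(p^{k+1})-\vartheta\Lambda_\phi(q^k)\big),\qquad S(\phi)=\sum_{k<t^*}\vartheta^{-k}\big(\Lambda_\phi(q^k)-\Lambda_\phi(p^k)\big).$$

For $M$, let $\nu=1/(KG)$ and apply Lemma 3(b) at step $k$ with $z=\nu\vartheta^{-k-1}\phi$. When $k<t^*$, we have $\|z\|_\infty\le2\vartheta^{-k-1}/G\le1$ and $\Lambda_z(p^k)\le10\nu n$. The event $k<t^*$ is determined by $p^0,\dots,p^k$. Iterated conditioning and (5) therefore give
$$\mathsf Ee^{\pm\nu M(\phi)}\le e^{100\nu n\Gamma/G}\le e^{\nu n/256}.$$
Hence $\Pr[|M(\phi)|>n/128]\le2e^{-\nu n/256}$. Now $\nu n\ge c^{-1}\bar m\log^2R$ and $|\Phi|\le2(3R)^m$. So, except with probability $e^{-4\bar m}$, we have $|M(\phi)|\le n/128$ for all $\phi\in\Phi$.

For $S$, Lemma 3(a) and (6) give, for all $\phi\in\Phi$,
$$|S(\phi)|\le\sqrt{40Kns}\,\sum_{k<t^*}\tilde D_k^{1/2}.$$
Take $\omega_t=\min\{(1+\gamma)^t,\gamma T\}$ and $\Omega=\gamma T$. These weights are constant for $t\ge N_0$, because $(1+\gamma)^{N_0}\ge2^\Gamma\ge\Gamma\log\Gamma\ge\gamma T$. They therefore satisfy the hypothesis of Lemma 4. Also $\omega_0=1$ and $\sum_{k<T}1/\omega_{k+1}\le2/\gamma$. Except with probability $e^{-4\bar m}$,
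$$\frac1{16}\sum_{k<t^*}\omega_{k+1}\tilde D_k\le f_0+\frac{7\eta\gamma T^2}{N_0}\le3cR\eta+7\eta\Gamma\log^2\Gamma\le10cR\eta.$$
By Cauchy–Schwarz and (3),
$$\Big(\sum_{k<t^*}\tilde D_k^{1/2}\Big)^2\le\frac{320cR\eta}\gamma=320\cdot2^{19}\,\frac{cn}{Ks}.$$
Thus $|S(\phi)|\le2^{17}\sqrt c\,n\le n/128$ for small $c$.

Outside the two exceptional events, $|X_{t^*}(\phi)-X_0(\phi)|\le n/64$ for every $\phi$. Then $t^*\ne\tau$, so $\tau>T$. $\square$

We can now prove convergence.

**Theorem 1** *Assume (2). With probability at least $1-\delta$ over $W$, the following hold for every admissible $F$, with an absolute constant $C$.*

*(i) If $N=N_0$, then with probability at least $1-\delta$,*
$$\mathcal L(p^t)\le\frac{C\eta}G=\frac{C\kappa\bar m}{Ns}\qquad\text{for all }t\ge N\log G,$$
*and the population eventually fixes a genotype $x$ whose loss $F(Ax)$ obeys the same bound.*

*(ii) For each $N_0\le N\le\infty$, with probability at least $1-\delta$, we have $\mathcal L(p^{N_0})\le C\eta$.*

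*Proof.* Let $W$ satisfy Lemma 1. Put $Y_t=f_t+5HV_t$, so that $\mathcal L(p^t)\le Y_t$ by Lemma 2.

Fix $T'\in\{N_0,T\}$. Apply Lemma 4 with $\Omega=1$ and $\omega_t=\prod_{t\le k<T'}r_k$, where an empty product is $1$. Here $\omega_0\le e^{-\Gamma}\le1/R$ and $\sum_{k<T'}\omega_{k+1}\le N_0/4$. By Lemmas 4 and 5, with probability at least $1-3e^{-4\bar m}$ we have $\tau>T$ and $\tilde f_{T'}\le3c\eta+\frac32\eta+\eta\le3\eta$. With (6), this gives
$$Y_{T'}\le8\eta\vartheta^{T'}.\tag{7}$$
Taking $T'=N_0$ proves (ii).

For (i), take $T'=T$. Since $N=N_0$, we have $\vartheta^T\le2/\Gamma$, so $Y_T\le16\eta/\Gamma$. It remains to show that $Y_t$ stays small. This step needs no lower bound on the covariance.

Let $u=Ns/64$. At any state $p^t$, apply Lemma 3(c) with parameter $2u$, and Lemma 3(a,b) with $z_i=10uH\|A_i\|^2\le c$. By Cauchy–Schwarz,
$$\frac1u\log\mathsf E\big[e^{u(Y_{t+1}-Y_t)}\mid p^t\big]\le-\frac{sD_t}8+\frac{3HV_t}N+5H\Big(-\frac{V_t}N+2s\sigma\sqrt{V_tD_t}+\frac{5cV_t}N\Big).$$
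By (3),
$$10sH\sigma\sqrt{V_tD_t}\le\frac{sD_t}8+200sH^2\sigma^2V_t\le\frac{sD_t}8+\frac{200cHV_t}N.$$
So the right side of the previous display is at most $(225c-2)HV_t/N\le0$, and $e^{uY_t}$ is a supermartingale. Except with probability $e^{-4\bar m}$,
$$\sup_{t\ge T}Y_t\le Y_T+\frac{256\bar m}{Ns}.$$
This proves the bound, since $T\le N\log G$ and the total failure probability is at most $4e^{-4\bar m}\le\delta$.

Finally, in each generation all $N$ survivors have the same genotype with probability at least $2^{-nN}$, and such a state is absorbing. So fixation occurs almost surely. $\square$

### 2.1 Learning linear targets

Let the network output $\theta\cdot y$ and let the label be $a\cdot y$. Suppose $\mathsf Eyy^T$ is a positive multiple of the identity, as it is for the uniform distribution on the unit ball. Normalize the squared loss so that $F(\theta)=\|\theta-a\|^2$.

**Theorem 2** *Let $\epsilon\in(0,\frac12]$, $\delta\in(0,1)$, $\rho^2=K/(2c)$ and $0<s\le c^2/K^2$. There are*
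$$n=O\!\left(\frac{K\bar m\log(1/\epsilon)}{\sqrt\epsilon}\right),\qquad N=O\!\left(\frac{\bar m}{s\epsilon}\right),\qquad t_0=O\!\left(N\log\frac1\epsilon\right)$$
*such that, with probability at least $1-\delta$ over $W$, the following holds for every $\|a\|\le1$. With probability at least $1-\delta$, we have $\mathcal L(p^t)\le\epsilon$ for all $t\ge t_0$, and the population fixes a genotype $x$ with $\|Ax-a\|^2\le\epsilon$. If $\|a\|=1$, this genotype satisfies*
$$\frac{(Wx)\cdot a}{\|Wx\|\,\|a\|}\ge1-\epsilon.$$
*Moreover, with $n=O(K\bar m/\epsilon)$ genes and probability at least $1-\delta$ over $W$, the deterministic rule (1) reaches $\mathcal L\le\epsilon$ for every $\|a\|\le1$ within $O(\bar m\log(1/\epsilon)/(s\epsilon))$ generations.*

In particular, one matrix $W$ has an $\epsilon$-aligned genotype for every nonzero target simultaneously. At constant density, this replaces $\epsilon^{-2}$ by $\epsilon^{-1/2}$ in the bound of Gorantla et al.

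*Proof.* We compute the parameters for any admissible loss with $\rho^2=K/(c\mu)$. Then (A3) reads $F(0)\le1$, the condition on $s$ reads $s\le c^2/(\kappa K^2)$, and
$$\eta=\frac1{cR},\qquad N_0=\frac{c\kappa\bar mRG}s.$$
Increasing $N_0$ by one increases $G$ by at most $c$. So, once $R$ exceeds an absolute constant, we may place $G$ within a factor $2$ of either end of its range in (2).

At the upper end, Theorem 1(i) gives loss $O(\log^2R/R^2)$ with $N=\Theta(\kappa\bar mR^2/(s\log^2R))$. Take $R$ to be a sufficiently large constant multiple of $\log(1/\epsilon)/\sqrt\epsilon$. Then the loss is at most $\epsilon$, $N=O(\kappa\bar m/(s\epsilon))$, and $\log G=O(\log(1/\epsilon))$.

At the lower end, Theorem 1(ii) with $N=\infty$ gives loss $O(1/R)$ at generation $N_0=O(\kappa\bar mR\log R/s)$. Take $R$ to be a sufficiently large constant multiple of $1/\epsilon$.

The linear loss is admissible with $H=\mu=2$, so $\kappa=1$. If $\|a\|=1$ and $\|Ax-a\|^2\le\epsilon$, the cosine is at least $\sqrt{1-\epsilon}\ge1-\epsilon$. $\square$

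The proof also shows what drift contributes. For this loss $\mathcal L=f+V$, and (6) gives $V_t\ge2^{-12}\rho^2m\vartheta^t/n$. By Lemma 5, an infinite population still has loss at least $2^{-12}\rho^2m/n$ at generation $T$. By (7), a population of size $N_0$ has by then reached $O(\rho^2\bar m/(nG))$.

### 2.2 A lower bound on the number of genes

**Theorem 3** *Let the entries of $W$ be $\pm\beta^{-1/2}$ with probability $\beta$ and $0$ otherwise. For $m\ge2$ and $0<\epsilon\le1/32$ there is a unit vector $a$ such that*
$$\Pr\big[\text{some }Wx\text{ has cosine at least }1-\epsilon\text{ with }a\big]\le8\beta n\sqrt{\frac\epsilon{m-1}}.$$

*Proof.* Let $b=\sqrt{\epsilon/(m-1)}$ and $a=(\sqrt{1-4\epsilon},2b,\dots,2b)$. Let $\Delta$ count the nonzero entries in the first row of $W$.

Suppose a suitable $x$ exists. Put $z=\sqrt\beta\,Wx\in\mathbb Z^m$ and $u=z/\|z\|$, so that $\|u-a\|^2\le2\epsilon$. Then $u_1\ge1/2$, and hence $\|z\|\le2z_1\le2\Delta$. Some $j\ge2$ has $|u_j-2b|\le\sqrt2b$, and so $0<u_j\le4b$. As $z_j$ is a positive integer, $1\le z_j\le8b\Delta$. Now apply Markov's inequality, with $\mathsf E\Delta=\beta n$. $\square$

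Thus $\Omega(\sqrt m/(\beta\sqrt\epsilon))$ genes are necessary. Handling every target also requires $n\ge m$, since otherwise some target is orthogonal to the range of $W$. So the exponent of each of $m$, $1/\beta$ and $1/\epsilon$ in Theorem 2 is optimal when the other two are held fixed. We do not claim that their product is optimal.

The bound of Gorantla et al. is stated without dependence on $\beta$. Theorem 3 shows that it cannot hold for fixed small $\epsilon$ and $\beta=o(m^{-1/2})$. Our bound is of smaller order than their stated one whenever $\beta\gg\epsilon^{3/2}$.

### 2.3 Learning with a hidden layer

Consider a network with $J$ hidden units,
$$\Psi_\theta(y)=J^{-1/2}\sum_{j=1}^Jo_j\,\psi\big((b_j+\theta_j)\cdot y\big).$$
The signs $o_j$ and baseline weights $b_j$ are fixed, and the genes encode $\theta=(\theta_1,\dots,\theta_J)\in\mathbb R^m$. The first three derivatives of $\psi$ are bounded by $1$ in absolute value. Let $F$ be the mean squared error on $M$ labeled inputs of norm at most $1$.

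**Theorem 4** *Suppose $F(0)\le1$ and the $M\times M$ matrix $\frac1M\big(\nabla_\theta\Psi_0(y)\cdot\nabla_\theta\Psi_0(y')\big)_{y,y'}$ has least eigenvalue at least $\mu>0$. Let $\epsilon\in(0,\frac12]$, $\rho^2=K/(c\mu)$, $J\ge9\rho^4$ and $0<s\le c^2\mu/(4K^2)$. There are*
$$n=O\!\left(\frac{K\bar m\log(1/\epsilon)}{\mu\sqrt\epsilon}\right),\qquad N=O\!\left(\frac{\bar m}{\mu s\epsilon}\right),\qquad t_0=O\!\left(N\log\frac1\epsilon\right)$$
*such that, with probability at least $1-2\delta$, we have $\mathcal L(p^t)\le\epsilon$ for all $t\ge t_0$.*

*Proof.* We check admissibility with $H=4$ by the standard wide-network calculation (Oymak & Soltanolkotabi, 2019; Liu et al., 2022).

We have $\|\nabla_\theta\Psi\|\le1$, so $\mu\le1$ and $\rho\ge1$. The Hessian of $\Psi$ is block diagonal, with norm and Lipschitz constant at most $J^{-1/2}$. On the ball, the residual has root mean square at most $1+\rho\le2\rho$. Hence $\|\nabla^2F\|\le2+4\rho/\sqrt J\le4$, and $\nabla^2F$ has Lipschitz constant at most $10\rho/\sqrt J\le4/\rho$. This is (A1).

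The Jacobian of $M^{-1/2}(\Psi_\theta(y))_y$ has $M$-th singular value at least $\sqrt\mu$ at $0$. On the ball it changes by at most $\rho/\sqrt J\le\sqrt\mu/2$ in norm. Therefore $\|\nabla F\|^2\ge4(\sqrt\mu/2)^2F=\mu F$, which is (A2).

Condition (A3) is the hypothesis $F(0)\le1$. The computation in the proof of Theorem 2 now applies with $\kappa=4/\mu$. $\square$

## 3 Discussion and further work

We have shown that selection and drift together turn a variable population into a single accurate network, with polynomially many individuals and generations. Several questions remain.

1. Is the factor $\log(1/\epsilon)$ in the number of genes necessary? It arises because Lemma 5 adds the effects of selection in absolute value.
2. What is the right joint dependence on $m$ and $\beta$? Theorems 2 and 3 differ by a factor $\sqrt m$, apart from the logarithm.
3. Does the deterministic rule, from random initial frequencies, eventually match the finite population? For it we prove only the bound $n=O(K\bar m/\epsilon)$.
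4. Can the analysis cover ReLU units and cross-entropy loss, as used in the experiments of Gorantla et al.?
5. What changes under mutation, or when genes are not inherited independently?

## 4 Appendix

Selection correlates the genes of a survivor, so the coordinates of $\xi$ need not be independent. The following bounds use only independence between survivors.

**Lemma 6** *Let $N<\infty$, let $p$ be any state, and let $\xi=p'-q$.*

*(a) If $\|z\|_1\le N$, then $\mathsf Ee^{z\cdot\xi}\le\exp(2\|z\|_p^2/N)$.*

*(b) Let $B$ have columns $B_1,\dots,B_n$, with $b^2:=n\|B\|^2\le N/16$. Put $V_B=\sum_i\lambda_i\|B_i\|^2$ and $Z=\|B\xi\|^2$. Then*
$$\mathsf EZ\le\frac{2V_B}N,\qquad\mathsf Ee^{\pm(Z-\mathsf EZ)}\le\exp\Big(\frac{256b^2V_B}{N^2}\Big).$$

*Proof.* The survivors $x^1,\dots,x^N$ are i.i.d. with mean $q$. By (4), their law has density $(1-sF(Ax))/(1-s\mathcal L(p))\le2$ with respect to the product law $x\sim p$. Since the mean minimizes expected squared distance, every matrix $B$ satisfies
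$$\mathsf E\|B(x^k-q)\|^2\le\mathsf E\|B(x^k-p)\|^2\le2V_B.\tag{8}$$

(a) The variable $U=z\cdot(x^k-q)/N$ is centered, and $|U|\le1$. By (8), $\mathsf Ee^U\le1+\mathsf EU^2\le\exp(2\|z\|_p^2/N^2)$. Multiply over $k$.

(b) The vectors $y_k=B(x^k-q)$ are independent and centered, with $\|y_k\|\le b$ and $\mathsf E\|y_k\|^2\le2V_B$. This gives the bound on $\mathsf EZ$. Symmetrization and Khintchine's inequality in Euclidean space give, for $j\ge1$,
$$\mathsf E\Big\|\sum_ky_k\Big\|^{2j}\le4^j(2j-1)!!\;\mathsf E\Big(\sum_k\|y_k\|^2\Big)^j\le8^jj!\,(Nb^2)^{j-1}\cdot2NV_B.$$
Thus $\mathsf EZ^j/j!\le(16V_B/N)(8b^2/N)^{j-1}$. Summing over $j\ge2$ and using $8b^2/N\le1/2$,
$$\mathsf Ee^{\pm Z}\le1\pm\mathsf EZ+\frac{256b^2V_B}{N^2}\le\exp\Big(\pm\mathsf EZ+\frac{256b^2V_B}{N^2}\Big).\qquad\square$$
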